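\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tB}{\tilde B}
\newcommand{\tK}{\tilde K}
\newcommand{\tQ}{\tilde Q}
\newcommand{\step}[1]{\medskip\noindent$\bullet$ \textbf{#1}}

\title{A Short Proof That Gradient Averaging\\ Makes Newton Sketch Statistically Efficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Ye and Na recently proved that an online sketched Newton method driven by a moving average of gradients loses no statistical efficiency: its averaged iterate has the minimax optimal limiting covariance. Their proof first obtains a preliminary rate from stopped, coupled two-timescale recursions, and then uses this rate to linearize the algorithm. We give a short, self-contained proof that needs no preliminary rate. After a shift of the iterate, almost-sure convergence alone makes the linearization error a vanishing fraction of the largest normalized error so far. This self-bounding inequality gives the sharp rate and the last-iterate linear representation together. One summation then gives the averaged representation. We recover both representations and both central limit theorems over the full range of stepsizes, and we remove a moment assumption on the sketching matrix.
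\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that independent observations $\xi_0,\xi_1,\ldots$ with law $\mathcal P$ arrive one at a time, and that the goal is to estimate
\begin{equation*}
x^\star=\operatorname*{argmin}_{x\in\mathbb R^d}f(x),\qquad f(x)=\E_{\xi\sim\mathcal P}[F(x;\xi)].
\end{equation*}
The benchmark for the limiting covariance of an estimator is
\begin{equation*}
\Omega=(B^\star)^{-1}\E[\nabla F(x^\star;\xi)\nabla F(x^\star;\xi)^\top](B^\star)^{-1},\qquad B^\star=\nabla^2f(x^\star).
\end{equation*}
It is locally asymptotically minimax \citep{DR}, and is reached by averaged stochastic gradient descent \citep{PJ} and by exact online Newton methods \citep{LP}. Solving the Newton systems by a few randomized projections is cheaper than solving them exactly, but the extra randomness survives in the limit and enlarges the covariance \citep{NM,WDN,DRDN}.

\citet{WYN} found a remedy: give the solver a moving average $m_t$ of past gradients. Their main theorem provides asymptotic linear representations of the last and the averaged iterates. These imply that the last iterate depends on the solver only through its mean, and that the averaged iterate has limiting covariance $\Omega$. The reason is easy to state. The fluctuation of the solver is proportional to its input, and $m_t\to0$. The proof, which is the only one we know of, is long, and much of it serves to establish a preliminary convergence rate. This suggests a question:

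\smallskip
\emph{Can one pass directly from almost-sure convergence to the linear representations?}
\smallskip

We show that one can. The argument meets three \textbf{challenges} as follows.

\textbf{(a)} The input $m_t$ is a biased estimate of the current gradient. We subtract a small multiple of $m_{t-1}$ from the iterate. The shifted iterate moves along the fresh stochastic gradient, so the tracking error $m_t-\nabla f(x_t)$ never enters the local analysis.

\textbf{(b)} The estimates hold only near the solution. We work on an event where the almost-sure limits are uniform. On this event, one factor in each quadratic remainder is bounded by a deterministic $o(1)$. No stopping time is used.

\textbf{(c)} The other factor has to be controlled before any rate is known. We measure it against $N_t$, the running maximum of the normalized $L^2$ error. The normalized linearization error turns out to be $o(N_t)$. This forces $N_t$ to be bounded, and the same estimate then says that the error is $o(1)$.

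\smallskip
Our \textbf{contribution} is this proof; the limit theorems are due to \citet{WYN}. We use none of their lemmas as a black box, and we also prove their global convergence theorem and the required facts about the solver. The only results quoted without proof are classical. As by-products, the assumption $\E[\|S\|\|S^\dagger\|]<\infty$ on the sketch $S$ disappears, and the rate for the Hessian estimate improves (Remark~\ref{rem:rates}).

Several ingredients are borrowed. From \citet{WYN} we keep the global Lyapunov function, the splitting of the remainder into a centered and a noncentered part, and the uniform integrability argument for the gradient noise. Shifted iterates are standard for heavy-ball methods \citep{GFJ,SGD}, and a related change of variables decouples linear two-timescale schemes \citep{KT}. Comparison with a linear recursion is a usual route to normality \citep{PJ,MP}. Egorov's theorem is an old tool in stochastic approximation \citep{Fabian,Renlund}, and absorbing a running maximum is a familiar device in analysis. The point here is that, combined, these tools make the separate rate analysis unnecessary. Appendix~\ref{app:discussion} compares the two proofs.

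\smallskip
\noindent\textbf{Notation.} Norms are Euclidean or spectral. For an event $E$, we set $\|X\|_E=(\E[\|X\|^2\mathbf 1_E])^{1/2}$. We write $\Delta_t=x_t-x^\star$, $\bar x_t=t^{-1}\sum_{i<t}x_i$ and $f_t=f(x_t)$, and similarly $\nabla f_t$ and $\nabla^2f_t$. The letters $C$ and $\kappa$ denote positive deterministic constants that may change between lines. A \emph{martingale difference} is an $\F_t$-measurable $U_t$ with $\E[\|U_t\|^2\mid\F_{t-1}]<\infty$ and $\E[U_t\mid\F_{t-1}]=0$ almost surely. Unconditional integrability is not required.

\section{Preliminaries}\label{sec:prelim}

This section describes the algorithm and the properties of its inner solver that we need.

\step{The sketching solver.}
Let $B\succ0$ and let $S$ be a random matrix with $d$ rows. Write $P=BS(S^\top B^2S)^\dagger S^\top B$ for the orthogonal projection onto the range of $BS$, and $Z=Z(B)=\E[P]$. When $Z\succ0$, set
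\begin{gather*}
\mu=\lambda_{\min}(Z),\qquad \nu=\lambda_{\max}\big(Z^{-1/2}\E[PZ^{-1}P]Z^{-1/2}\big),\\
\gamma=1/\sqrt{\mu\nu},\qquad \alpha=1/(1+\gamma\nu),\qquad \beta=1-\sqrt{\mu/\nu}.
\end{gather*}
Accelerated sketch-and-project \citep{GHRS} approximates $z^\circ=-B^{-1}m$ using independent copies $P_0,\ldots,P_{\tau-1}$ of $P$. It starts from $z_0=v_0=0$, iterates
\begin{equation}\label{eq:solver}
\begin{gathered}
\hat z_j=\alpha v_j+(1-\alpha)z_j,\qquad w_j=P_j(\hat z_j-z^\circ),\\
z_{j+1}=\hat z_j-w_j,\qquad v_{j+1}=\beta v_j+(1-\beta)\hat z_j-\gamma w_j,
\end{gathered}
\end{equation}
and returns $z_\tau$. Computing $w_j$ requires only the residual $B\hat z_j+m$.

\begin{lemma}\label{lem:solver}
The output is $z_\tau=-(I-\tK)B^{-1}m$, where $\tK$ depends only on $B$ and the sketches. Let $K(B)=\E[\tK]$.

\textbf{(a)} If $\mu\ge\gamma_S>0$, then $\|\tK\|$ is bounded by a constant depending only on $\tau$ and $\gamma_S$.

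\textbf{(b)} $K(B)$ is symmetric and $\|K(B)\|\le2\tau\beta^{\tau-1}$.

\textbf{(c)} $Z(\cdot)$ is locally Lipschitz on $\{B\succ0\}$, and $K(\cdot)$ is locally Lipschitz on $\{B\succ0:Z(B)\succ0\}$.
\end{lemma}

The representation and part (b), with exponent $\tau-2$, are Lemmas 3.5--3.7 of \citet{WDN}. Appendix~\ref{app:solver} includes a short version of their argument.

\step{The outer iteration.}
Let $g_t=\nabla F(x_t;\xi_t)$ and $H_t=\nabla^2F(x_t;\xi_t)$. The stepsizes are $\varphi_t=C_\varphi(t+1)^{-\varphi}$ and $\eta_t=C_\eta(t+1)^{-\eta}$, with $C_\varphi>0$ and $C_\eta\in(0,1]$. At step $t$ the solver is run with a Hessian approximation $B_t$, the input $m_t$, and fresh sketches. Starting from deterministic $(x_0,B_0)$ and $m_0=g_0$, this gives
\begin{equation}\label{eq:alg}
m_t=(1-\eta_t)m_{t-1}+\eta_tg_t,\qquad x_{t+1}=x_t-\varphi_t\tQ_tm_t,\qquad \tQ_t=(I-\tK_t)B_t^{-1}.
\end{equation}
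All samples and sketches are independent. Let $\F_t$ be generated by those of steps $0,\ldots,t$, and let $\F_{t-0.5}$ be generated by $\F_{t-1}$ and $\xi_t$. The matrix $B_t$ is $\F_{t-1}$-measurable, so with $K_t=K(B_t)$,
\begin{equation*}
Q_t:=\E[\tQ_t\mid\F_{t-0.5}]=(I-K_t)B_t^{-1}.
\end{equation*}
We write $\eps_t=g_t-\nabla f_t$ for the gradient noise and $\eps_t^\star=\nabla F(x^\star;\xi_t)$ for the noise at the solution.

\section{Global Convergence}\label{sec:global}

The hypotheses below are those of \citet{WYN}, without their moment condition on $\|S\|\|S^\dagger\|$.

\begin{assumption}\label{ass:f}
The functions $f$ and $F(\cdot;\xi)$ are $C^2$, the Hessian $\nabla^2f$ is Lipschitz, and $\gamma_HI\preceq\nabla^2f\preceq\Upsilon_HI$ with $\gamma_H>0$. There are positive $\F_{t-1}$-measurable $\gamma_{B,t},\Upsilon_{B,t}$ such that, almost surely, $\gamma_{B,t}I\preceq B_t\preceq\Upsilon_{B,t}I$ for all $t$ and
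\begin{equation*}
\sum_t\varphi_t/\gamma_{B,t}=\infty,\qquad\sum_t(\varphi_t/\gamma_{B,t})^2<\infty,\qquad\limsup_t\Upsilon_{B,t}/\gamma_{B,t}<\infty.
\end{equation*}
\end{assumption}

\begin{assumption}\label{ass:g}
$\E[\eps_t\mid\F_{t-1}]=0$ and $\E[\|\eps_t\|^{q_g}\mid\F_{t-1}]\le C(1+\|\Delta_t\|^{q_g})$.
\end{assumption}

\begin{assumption}\label{ass:H}
$\E[H_t\mid\F_{t-1}]=\nabla^2f_t$ and $\E[\|H_t-\nabla^2f_t\|^2\mid\F_{t-1}]\le C(1+\|\Delta_t\|^2)$.
\end{assumption}

\begin{assumption}\label{ass:S}
For a constant $\gamma_S>0$ and all $t$, we have $Z(B_t)\succeq\gamma_SI$ and $\tau\beta_t^{\tau-2}\le\gamma_{B,t}/(8\Upsilon_{B,t})$, where $\beta_t$ is the value of $\beta$ at $B_t$.
\end{assumption}

Lemma~\ref{lem:solver} and Assumption~\ref{ass:S} give
\begin{equation}\label{eq:Kbound}
\|\tQ_t\|\le C\|B_t^{-1}\|,\qquad\|K_t\|\le\gamma_{B,t}/(4\Upsilon_{B,t})\le1/4.
\end{equation}

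\begin{theorem}[\citealp{WYN}]\label{thm:global}
Let Assumptions~\ref{ass:f}, \ref{ass:g} (with $q_g=2$) and~\ref{ass:S} hold. If $\eta>1/2$ and $\varphi_t/(\gamma_{B,t}\eta_t)\to0$ almost surely, then $x_t\to x^\star$ and $m_t-\nabla f_t\to0$ almost surely.
\end{theorem}

The proof in Appendix~\ref{app:global} is one application of the Robbins--Siegmund theorem. It yields no rate, and none will be needed.

\section{Statistical Efficiency via a Self-Bounding Estimate}\label{sec:local}

From now on, $B_t$ is obtained from the Hessian average $\tB_t=t^{-1}\sum_{i<t}H_i$ by moving each eigenvalue to the nearest point of $[\gamma_{B,t},\Upsilon_{B,t}]$. Set
\begin{equation*}
K^\star=K(B^\star),\qquad R=I-K^\star,\qquad Q^\star=R(B^\star)^{-1}.
\end{equation*}
The next assumption collects the conditions of the main theorem.

\begin{assumption}\label{ass:main}
Assumptions~\ref{ass:f}--\ref{ass:S} hold with $q_g>2$. Almost surely, $[\gamma_{B,t},\Upsilon_{B,t}]$ contains the spectrum of $B^\star$ for all large $t$. The exponents satisfy $1/2<\eta<\varphi\le1$, and $C_\varphi\lambda_{\min}(R)>1/2$ if $\varphi=1$.
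\end{assumption}

Appendix~\ref{app:decomp} shows, without using the last condition, that $R$ is well defined, symmetric and positive definite.

\subsection{A shifted iterate and the linear representations}

For $t\ge1$, define
\begin{equation*}
y_t=\Delta_t-c_tQ^\star m_{t-1},\qquad c_t=\varphi_t(1-\eta_t)/\eta_t.
\end{equation*}
The weight is chosen so that $c_t(m_t-m_{t-1})=\varphi_t(g_t-m_t)$. Hence \eqref{eq:alg} gives
\begin{equation*}
y_{t+1}-y_t=-\varphi_tQ^\star g_t-\varphi_t(\tQ_t-Q^\star)m_t-(c_{t+1}-c_t)Q^\star m_t.
\end{equation*}
Since $Q^\star B^\star=R$, this is the exact identity
\begin{equation}\label{eq:identity}
y_{t+1}=y_t-\varphi_t\,(R\Delta_t+Q^\star\eps_t^\star+u_t+r_t),
\end{equation}
where
\begin{align*}
u_t&=Q^\star(\eps_t-\eps_t^\star)+(\tQ_t-Q_t)m_t,\\
r_t&=Q^\star(\nabla f_t-B^\star\Delta_t)+(Q_t-Q^\star)m_t+\varphi_t^{-1}(c_{t+1}-c_t)Q^\star m_t.
\end{align*}
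The first lemma records what global convergence says about these terms.

\begin{lemma}\label{lem:decomp}
Under Assumption~\ref{ass:main}, the following hold.

\textbf{(a)} $\eps_t^\star$ is centered with a finite $q_g$-th moment, and $u_t$ is a martingale difference.

\textbf{(b)} Each of $\Delta_t$, $m_t$, $\tB_t-B^\star$ and $\sigma_t^2:=\E[\|u_t\|^2\mid\F_{t-1}]$ tends to zero almost surely.

\textbf{(c)} Almost surely, for all large $t$,
\begin{equation}\label{eq:r}
\|r_t\|\le C\Big(\|\Delta_t\|^2+\|\tB_t-B^\star\|\,\|m_t\|+\frac{\|m_t\|}{t\eta_t}\Big).
\end{equation}
\end{lemma}

The second lemma is a general bound for moving averages. It allows the input to carry an unknown nondecreasing factor $N_t$, and it holds on an arbitrary event.

\begin{lemma}\label{lem:average}
Let $a_t=C_a(t+1)^{-a}$ and $b_t=C_b(t+1)^{-b}$, with $C_a,C_b>0$ and $0<2b\le a\le1$. Let $A$ be symmetric positive definite, with $C_a\lambda_{\min}(A)>1/2$ if $a=1$. Let $E$ be an event, and let $s_t\ge0$ and $N_t\ge1$ be real numbers with $N_t$ nondecreasing. Suppose that $\|X_k\|_E<\infty$ and that, for $t\ge k$,
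\begin{equation*}
X_{t+1}=(I-a_tA)X_t+a_t(U_t+D_t),
\end{equation*}
where $U_t$ is a martingale difference with $\E[\|U_t\|^2\mid\F_{t-1}]\le s_t^2$ on $E$, and $\|D_t\|_E\le s_tN_tb_t$. Then
\begin{equation*}
\limsup_t\frac{\|X_{t+1}\|_E}{N_tb_t}\le C\limsup_ts_t.
\end{equation*}
\end{lemma}

We compare $\Delta_t$ with the linear process defined by $L_0=0$ and
\begin{equation}\label{eq:L}
L_{t+1}=(I-\varphi_tR)L_t-\varphi_tQ^\star\eps_t^\star.
\end{equation}
Explicitly, $L_t=-\sum_{i<t}\Pi_{t,i+1}\varphi_iQ^\star\eps_i^\star$, where $\Pi_{t,i}=\prod_{j=i}^{t-1}(I-\varphi_jR)$. The main theorem is the following.

\begin{theorem}[\citealp{WYN}]\label{thm:main}
Under Assumption~\ref{ass:main},
\begin{equation}\label{eq:last}
\frac{x_t-x^\star}{\sqrt{\varphi_t}}=-\frac1{\sqrt{\varphi_t}}\sum_{i=0}^{t-1}\Pi_{t,i+1}\varphi_i(I-K^\star)(B^\star)^{-1}\nabla F(x^\star;\xi_i)+o_p(1).
\end{equation}
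If $\varphi<1$, then also
\begin{equation}\label{eq:avg}
\sqrt t\,(\bar x_t-x^\star)=-\frac1{\sqrt t}\sum_{i=0}^{t-1}(B^\star)^{-1}\nabla F(x^\star;\xi_i)+o_p(1).
\end{equation}
\end{theorem}

\begin{remark}[\textbf{The rates come out of the proof}]\label{rem:rates}
Appendix~\ref{app:main} takes $N_t=1+\max_{k\le i\le t}\|\Delta_i\|_E/\sqrt{\varphi_i}$ and derives
\begin{equation*}
\|\Delta_{t+1}-L_{t+1}\|_E=o(N_t\sqrt{\varphi_t})
\end{equation*}
from Lemma~\ref{lem:average}. Since $\|L_t\|_E=O(\sqrt{\varphi_t})$, this bounds $N_t$ and then proves \eqref{eq:last}. The sketching noise enters only through $\sigma_t\to0$. The proof also gives $m_t=O_p(\sqrt{\eta_t})$, and shows that $\Delta_t$, $B_t-B^\star$ and $K_t-K^\star$ are $O_p(\sqrt{\varphi_t})$. For the last two, the local rate lemma of \citet{WYN} gives $O_p(\sqrt{\eta_t})$.
\end{remark}

\subsection{Asymptotic normality}

The leading terms in Theorem~\ref{thm:main} are sums of independent vectors, so classical limit theorems apply. Let $A^\star=R-\zeta I$, where $\zeta=\mathbf 1_{\{\varphi=1\}}/(2C_\varphi)$. Assumption~\ref{ass:main} makes $A^\star$ positive definite.

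\begin{theorem}[\citealp{WYN}]\label{thm:clt}
Under Assumption~\ref{ass:main},
\begin{equation*}
(x_t-x^\star)/\sqrt{\varphi_t}\xrightarrow{d}\mathcal N(0,\Sigma),\qquad\text{where}\quad A^\star\Sigma+\Sigma A^\star=R\Omega R.
\end{equation*}
If $\varphi<1$, then $\sqrt t\,(\bar x_t-x^\star)\xrightarrow{d}\mathcal N(0,\Omega)$.
\end{theorem}

The comparison with the single-gradient method follows as in \citet{WYN}. For that method, the right side of the Lyapunov equation is $\E[(I-\tK)\Omega(I-\tK)^\top]$, with $\tK$ evaluated at $B^\star$. This exceeds $R\Omega R$ by $\E[(\tK-K^\star)\Omega(\tK-K^\star)^\top]\succeq0$. The solution with right side $\Gamma$ is $\int_0^\infty e^{-sA^\star}\Gamma e^{-sA^\star}ds$, which is monotone in $\Gamma$.

\section{Conclusion}

The efficiency of gradient-averaged Newton sketch follows from almost-sure convergence, the identity \eqref{eq:identity}, and one bound for moving averages. The solver enters only through its linearity, the bounds \eqref{eq:Kbound}, and the symmetry and local Lipschitz continuity of its mean $K(\cdot)$. The proof therefore applies unchanged to any randomized linear solver with these properties. It is purely asymptotic, since Egorov's theorem gives no finite-sample information.

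\appendix

\section{Additional Discussion}\label{app:discussion}

\step{Comparison with the original proof.}
The table lists the steps of \citet{WYN} and what takes their place here.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.54\textwidth}p{0.38\textwidth}}
\hline
Original proof & This proof\\
\hline
Two Robbins--Siegmund arguments on stopped processes & One, without stopping\\
A local stopping time with seven exit conditions & An event of uniform convergence\\
Coupled local moment recursions for the iterate and tracking errors & Not needed\\
An induction with $\lfloor\eta/(2\varphi-2\eta)\rfloor+1$ rounds for the rate $\sqrt{\eta_t}$, and a later upgrade to $\sqrt{\varphi_t}$ & Not needed; the rate is read off from the representation estimate \eqref{eq:self}\\
Four weighted sums of matrix products, estimated separately for $\varphi<1$ and $\varphi=1$ & Lemma~\ref{lem:average}\\
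Three summations by parts & The shift $y_t$ and one summation by parts\\
\hline
\end{tabular}
\end{center}

\step{Other limit theorems with momentum.}
\citet{AH} treat preconditioned momentum in the opposite regime $\eta>\varphi$, under a fourth-moment hypothesis on the iterates. \citet[Theorem G.8]{SDDG} transfer the averaged limit theorem to increasing momentum by Abel summation, assuming a mean-square error of the order of the stepsize. Step 4 in Appendix~\ref{app:main} is a summation of the same kind. Steps 1--3 supply the bound that it needs.

\section{Preparation Lemmas}

We use Egorov's theorem, Vitali's convergence theorem and Lyapunov's central limit theorem in their textbook forms. We also use the martingale strong law: martingale differences with $\sup_t\E\|U_t\|^2<\infty$ satisfy $t^{-1}\sum_{i<t}U_i\to0$ almost surely \citep[Theorem 2.18]{HH}.

\begin{lemma}[\citealp{RS}]\label{lem:RS}
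Let $V_t,a_t,b_t,w_t$ be finite, nonnegative and adapted to a filtration $(\mathcal G_t)$. Suppose that, almost surely, $\sum_t(a_t+b_t)<\infty$, each $\E[V_{t+1}\mid\mathcal G_t]$ is finite, and
\begin{equation*}
\E[V_{t+1}\mid\mathcal G_t]\le(1+a_t)V_t+b_t-w_t\qquad\text{for all large }t.
\end{equation*}
Then, almost surely, $V_t$ has a finite limit and $\sum_tw_t<\infty$.
\end{lemma}

The usual statement asks for the inequality at every $t$. To reduce to it, add to $b_t$ the positive part of the left side minus the right side. This is adapted and changes finitely many terms on each path.

\begin{lemma}[cf.\ \citealp{Chung}]\label{lem:chung}
Let $p_t,a_t,s_t\ge0$ be real numbers with $a_t\to0$ and $\sum_ta_t=\infty$. If $p_{t+1}\le(1-\kappa a_t)p_t+a_ts_t$ for large $t$, then $\limsup p_t\le\kappa^{-1}\limsup s_t$.
\end{lemma}

\begin{proof}
For $s>\limsup s_t$ and large $t$, we have $(p_{t+1}-s/\kappa)^+\le(1-\kappa a_t)(p_t-s/\kappa)^+$. The product of the factors $1-\kappa a_t$ tends to zero.
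\end{proof}

\begin{lemma}\label{lem:trunc}
Let $U_t$ be a martingale difference with $\E[\|U_t\|^2\mid\F_{t-1}]\le s_t^2$ on an event $E$, where $s_t$ is deterministic. Then $U_t$ agrees on $E$ with a martingale difference $U_t'$ such that $\E\|U_t'\|^2\le s_t^2$.
\end{lemma}

\begin{proof}
Multiply $U_t$ by the indicator of $\{\E[\|U_t\|^2\mid\F_{t-1}]\le s_t^2\}$. This event lies in $\F_{t-1}$ and contains $E$.
\end{proof}

\section{Proofs of Sections~\ref{sec:prelim} and~\ref{sec:global}}

\subsection{Proof of Lemma~\ref{lem:solver}}\label{app:solver}

Step $j$ of \eqref{eq:solver} multiplies $(z_j-z^\circ,v_j-z^\circ)$ by the block matrix $M(P_j)$, where
\begin{equation*}
M(\theta)=\begin{pmatrix}(1-\alpha)(1-\theta)&\alpha(1-\theta)\\(1-\alpha)(1-\beta-\gamma\theta)&\beta+\alpha(1-\beta-\gamma\theta)\end{pmatrix}.
\end{equation*}
Hence $z_\tau=(I-\tK)z^\circ$, where $\tK$ is the sum of the two upper blocks of $M(P_{\tau-1})\cdots M(P_0)$. In particular, $\tK$ is a fixed polynomial in $\alpha,\beta,\gamma$ and the projections $P_j$.

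\step{Part (a).}
Since $Z\preceq I$, we have $\mu\le1$ and $\E[PZ^{-1}P]\succeq Z$, so $\nu\ge1$. Thus $\alpha,\beta\in[0,1]$ and $\gamma\le\gamma_S^{-1/2}$, and all arguments of the polynomial are bounded.

\step{Part (b).}
The $P_j$ are independent and $M$ is affine. So $K(B)=p_\tau(Z)$, where $p_j(\theta)$ is the first row sum of $M(\theta)^j$, and this matrix is symmetric. Fix $\theta\in[\mu,1]$ and put $\rho=\sqrt{\mu/\nu}$. Then $\beta=1-\rho$, $\alpha=\rho/(1+\rho)$, $\gamma\rho=1/\nu$ and $\rho^2\le\theta/\nu\le\theta$. The trace $T$ and determinant $D$ of $M(\theta)$ therefore satisfy
\begin{equation*}
T=\frac{2-\theta-\theta/\nu}{1+\rho}\in[0,2\beta],\qquad D=\frac{\beta(1-\theta)}{1+\rho}\in[0,\beta^2],\qquad\beta^2-T\beta+D=\frac{\beta(\theta/\nu-\rho^2)}{1+\rho}\ge0.
\end{equation*}
If the eigenvalues $\lambda_1,\lambda_2$ are not real, their modulus is $\sqrt D\le\beta$. If they are real, they lie in $[0,\beta]$, because both pairs $(\lambda_1,\lambda_2)$ and $(\beta-\lambda_1,\beta-\lambda_2)$ have nonnegative sum and product. By Cayley--Hamilton, $p_{j+2}=Tp_{j+1}-Dp_j$, with $p_0=1$ and $p_1=1-\theta$. Solving this recursion gives
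\begin{equation*}
|p_\tau(\theta)|=\Big|(1-\theta)\sum_{i+j=\tau-1}\lambda_1^i\lambda_2^j-D\sum_{i+j=\tau-2}\lambda_1^i\lambda_2^j\Big|\le2\tau\beta^{\tau-1}.
\end{equation*}

\step{Part (c).}
Let $P$ and $P'$ correspond to $B,B'\succ0$ and the same $S$. The matrix $B'B^{-1}$ maps the range of $P$ into that of $P'$, so $(I-P')P=(I-P')(B-B')B^{-1}P$. The same holds with the roles exchanged. Since $P-P'=(I-P')P-((I-P)P')^\top$,
\begin{equation*}
\|P-P'\|\le\big(\|B^{-1}\|+\|B'^{-1}\|\big)\|B-B'\|.
\end{equation*}
Thus $P$ is locally Lipschitz in $B$, uniformly in $S$. The quantities $Z,\mu,\nu,\alpha,\beta,\gamma$ and $K$ are built from such projections by expectations, sums, products, extreme eigenvalues, and inverses and square roots of positive definite matrices or positive numbers. Each of these operations preserves local Lipschitz continuity. \qed

\subsection{Proof of Theorem~\ref{thm:global}}\label{app:global}

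In this proof only, the constants in $O(\cdot)$ and $o(\cdot)$ may depend on the sample path. Put
\begin{equation*}
e_t=m_t-\nabla f_t,\qquad V_t=f_t-f(x^\star)+\|e_t\|^2,\qquad h_t=\varphi_t/\Upsilon_{B,t},\qquad\E_t=\E[\,\cdot\mid\F_{t-0.5}].
\end{equation*}
The hypotheses give $\varphi_t/\gamma_{B,t}=O(h_t)$, $\sum_th_t=\infty$ and $h_t=o(\eta_t)$. By \eqref{eq:Kbound}, $\varphi_tv^\top Q_tv\ge\frac34h_t\|v\|^2$ for all $v$. Also, $\|x_{t+1}-x_t\|$ is at most $C(\varphi_t/\gamma_{B,t})\|m_t\|$, which is $\F_{t-0.5}$-measurable. Smoothness of $f$ therefore yields
\begin{equation*}
\E_tf_{t+1}\le f_t-\tfrac34h_t\|\nabla f_t\|^2+O(h_t)\|\nabla f_t\|\|e_t\|+O(h_t^2)\|m_t\|^2.
\end{equation*}
Next, $e_{t+1}=(1-\eta_{t+1})(e_t+\nabla f_t-\nabla f_{t+1})+\eta_{t+1}\eps_{t+1}$. The first term is $\F_t$-measurable, and by convexity its squared norm is at most $(1-\eta_{t+1})\|e_t\|^2+\|\nabla f_t-\nabla f_{t+1}\|^2/\eta_{t+1}$. Assumption~\ref{ass:g} and the bound on $\|x_{t+1}-x_t\|$ give
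\begin{equation*}
\E_t\|e_{t+1}\|^2\le(1-\eta_{t+1})\|e_t\|^2+O(h_t^2/\eta_t)\|m_t\|^2+C\eta_t^2(1+\|\Delta_t\|^2).
\end{equation*}
Add the two displays. The cross term is at most $\frac18h_t\|\nabla f_t\|^2+O(h_t)\|e_t\|^2$, and the terms in $\|m_t\|^2$ are $o(h_t)(\|\nabla f_t\|^2+\|e_t\|^2)$. Strong convexity gives $\|\Delta_t\|^2\le CV_t$ and $\|\nabla f_t\|^2\ge2\gamma_H(f_t-f(x^\star))$. As $h_t=o(\eta_t)$, we obtain, almost surely for large $t$,
\begin{align*}
\E_tV_{t+1}&\le V_t-\tfrac12h_t\|\nabla f_t\|^2-\tfrac12\eta_t\|e_t\|^2+C\eta_t^2(1+V_t)\\
&\le(1+C\eta_t^2)V_t+C\eta_t^2-\gamma_Hh_tV_t.
\end{align*}
Since $\sum_t\eta_t^2<\infty$, Lemma~\ref{lem:RS} shows that $V_t$ converges and $\sum_th_tV_t<\infty$. Since $\sum_th_t=\infty$, the limit is zero. \qed

\section{Proofs of Section~\ref{sec:local}}

\subsection{Proof of Lemma~\ref{lem:decomp}}\label{app:decomp}

\step{The iterates.}
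Eventually $\Upsilon_{B,t}\ge\lambda_{\max}(B^\star)$, and $\Upsilon_{B,t}/\gamma_{B,t}$ is bounded. So $\gamma_{B,t}$ is almost surely bounded away from zero, and $\varphi_t/(\gamma_{B,t}\eta_t)\to0$. By Jensen's inequality, Assumption~\ref{ass:g} also holds with exponent $2$. Theorem~\ref{thm:global} now gives $\Delta_t\to0$ and $m_t\to0$.

\step{The matrices.}
Apply the martingale strong law to $(H_t-\nabla^2f_t)\mathbf 1_{\{\|\Delta_t\|\le1\}}$. The indicator is eventually one and $\nabla^2f_t\to B^\star$, so $\tB_t\to B^\star$. Once the clipping interval contains the spectrum of $B^\star$, Weyl's inequality shows that clipping moves each eigenvalue by at most $\|\tB_t-B^\star\|$. Hence $\|B_t-B^\star\|\le2\|\tB_t-B^\star\|\to0$.

By Lemma~\ref{lem:solver} and \eqref{eq:Kbound}, it follows that $Z(B^\star)\succeq\gamma_SI$ and that $K^\star$ is symmetric with $\|K^\star\|\le1/4$. In particular, $R\succ0$. Moreover, $B\mapsto(I-K(B))B^{-1}$ is Lipschitz near $B^\star$, so $\|Q_t-Q^\star\|\le C\|\tB_t-B^\star\|$ for large $t$. The Lipschitz Hessian gives $\|\nabla f_t-B^\star\Delta_t\|\le C\|\Delta_t\|^2$, and the mean value theorem gives $|c_{t+1}-c_t|\le C\varphi_t/(t\eta_t)$. These three bounds prove (c).

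\step{The noise.}
Fix a path on which $x_t\to x^\star$ and the bounds of Assumption~\ref{ass:g} hold. Since $\xi_t$ is independent of $\F_{t-1}$, the functions $\xi\mapsto\nabla F(x_t;\xi)-\nabla f_t$ are centered and bounded in $L^{q_g}(\mathcal P)$. They converge pointwise to $\nabla F(x^\star;\cdot)$. The limit lies in $L^{q_g}(\mathcal P)$ by Fatou's lemma. As $q_g>2$, Vitali's theorem gives convergence in $L^2(\mathcal P)$. Thus $\eps_t^\star$ is centered and $\E[\|\eps_t-\eps_t^\star\|^2\mid\F_{t-1}]\to0$ almost surely.

The other part of $u_t$ has mean zero given $\F_{t-0.5}$. By \eqref{eq:Kbound} and $\|m_t\|\le\|m_{t-1}\|+\eta_t\|g_t\|$,
\begin{equation*}
\E[\|(\tQ_t-Q_t)m_t\|^2\mid\F_{t-1}]\le C\|B_t^{-1}\|^2\big(\|m_{t-1}\|^2+\eta_t^2(1+\|\Delta_t\|^2)\big)\to0.
\end{equation*}
This completes (a) and (b). \qed

\subsection{Proof of Lemma~\ref{lem:average}}

Take $U_t'$ from Lemma~\ref{lem:trunc}. On $E$ we have $X_t=X_t'+X_t''$, where $X_k'=0$, $X_k''=X_k$ and
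\begin{equation*}
X_{t+1}'=(I-a_tA)X_t'+a_tU_t',\qquad X_{t+1}''=(I-a_tA)X_t''+a_tD_t.
\end{equation*}
We have $b_{t-1}/b_t\le1+1/(2t)$. Hence the condition on $a_t$ gives $\kappa>0$ such that, for large $t$,
\begin{equation*}
\|I-a_tA\|\,b_{t-1}/b_t\le1-\lambda_{\min}(A)a_t+1/(2t)\le1-\kappa a_t.
\end{equation*}
Let $p_t=\E\|X_t'\|^2/b_{t-1}^2$ and $q_t=\|X_t''\|_E/(N_{t-1}b_{t-1})$. For $p_t$, use the orthogonality of $U_t'$ and $X_t'$, together with $a_t\le Cb_t^2$. For $q_t$, use the triangle inequality and $N_{t-1}\le N_t$. For large $t$, this gives
\begin{equation*}
p_{t+1}\le(1-\kappa a_t)p_t+Ca_ts_t^2,\qquad q_{t+1}\le(1-\kappa a_t)q_t+a_ts_t.
\end{equation*}
Since $\|X_{t+1}\|_E/(N_tb_t)\le\sqrt{p_{t+1}}+q_{t+1}$, Lemma~\ref{lem:chung} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $\delta>0$. Apply Egorov's theorem to the four sequences in Lemma~\ref{lem:decomp}(b) and to the indicator that \eqref{eq:r} fails. We obtain an event $E$ with $\mathbb P(E)>1-\delta$ on which all five tend to zero uniformly. Choose a deterministic $k\ge1$ such that, on $E$ and for $t\ge k$, the bound \eqref{eq:r} holds and
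\begin{equation*}
\max\{\|\Delta_t\|,\ \|m_{t-1}\|,\ \|\tB_t-B^\star\|,\ \sigma_t\}\le1.
\end{equation*}
Since $\delta$ is arbitrary, it suffices to show that the remainders in \eqref{eq:last} and \eqref{eq:avg}, multiplied by $\mathbf 1_E$, tend to zero in probability. Below, all $O(\cdot)$ and $o(\cdot)$ terms are deterministic. Define the finite, nondecreasing sequence
\begin{equation*}
N_t=1+\max_{k\le i\le t}\|\Delta_i\|_E/\sqrt{\varphi_i}.
\end{equation*}

\step{Step 1: the moving averages.}
The gradient and Hessian averages satisfy
\begin{align*}
m_t&=(1-\eta_t)m_{t-1}+\eta_t(\eps_t+\nabla f_t),\\
\tB_{t+1}-B^\star&=\big(1-\tfrac1{t+1}\big)(\tB_t-B^\star)+\tfrac1{t+1}\big\{(H_t-\nabla^2f_t)+(\nabla^2f_t-B^\star)\big\}.
\end{align*}
In each line, the first input is a martingale difference whose conditional second moment is bounded on $E$. The second input has norm at most $C\|\Delta_t\|$, and $\|\Delta_t\|_E\le N_t\sqrt{\varphi_t}\le CN_t\sqrt{\eta_t}$. Apply Lemma~\ref{lem:average} with $A=I$ and constant $s_t$, regarding matrices as vectors. The choices $(a_t,b_t)=(\eta_t,\sqrt{\eta_t})$ and $(a_t,b_t)=(1/(t+1),\sqrt{\varphi_t})$ give
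\begin{equation}\label{eq:mB}
\|m_t\|_E=O(N_t\sqrt{\eta_t}),\qquad\|\tB_t-B^\star\|_E=O(N_t\sqrt{\varphi_t}).
\end{equation}
The same lemma applies to \eqref{eq:L}, with $A=R$, $(a_t,b_t)=(\varphi_t,\sqrt{\varphi_t})$, $D_t=0$, and $1$ in place of $N_t$. It gives $\|L_t\|_E=O(\sqrt{\varphi_t})$.

\step{Step 2: the self-bounding estimate.}
In the two quadratic terms of \eqref{eq:r}, bound one factor $\|\Delta_t\|$ and the factor $\|m_t\|$ by their suprema on $E$, which tend to zero. By \eqref{eq:mB},
\begin{align*}
\|r_t\|_E&\le o(1)\big(\|\Delta_t\|_E+\|\tB_t-B^\star\|_E\big)+O(N_tt^{\eta/2-1})=o(N_t\sqrt{\varphi_t}),\\
\|\Delta_{t+1}-y_{t+1}\|_E&=c_{t+1}\|Q^\star m_t\|_E=O(N_t\varphi_t/\sqrt{\eta_t})=o(N_t\sqrt{\varphi_t}).
\end{align*}
The first line uses $\eta+\varphi<2$, and the second uses $\eta<\varphi$. Subtracting \eqref{eq:L} from \eqref{eq:identity} gives
\begin{equation*}
y_{t+1}-L_{t+1}=(I-\varphi_tR)(y_t-L_t)-\varphi_t\big\{u_t+r_t+R(\Delta_t-y_t)\big\}.
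\end{equation*}
Here $\sup_E\sigma_t\to0$ and $\|r_t+R(\Delta_t-y_t)\|_E=o(N_t\sqrt{\varphi_t})$. So Lemma~\ref{lem:average} applies with $A=R$, $(a_t,b_t)=(\varphi_t,\sqrt{\varphi_t})$ and $s_t\to0$. It yields $\|y_{t+1}-L_{t+1}\|_E=o(N_t\sqrt{\varphi_t})$, and hence
\begin{equation}\label{eq:self}
\|\Delta_{t+1}-L_{t+1}\|_E=o(N_t\sqrt{\varphi_t}).
\end{equation}

\step{Step 3: proof of \eqref{eq:last}.}
By \eqref{eq:self} and the bound on $L_t$, we have $1+\|\Delta_{t+1}\|_E/\sqrt{\varphi_{t+1}}\le C+N_t/2$ for large $t$. Therefore
\begin{equation*}
N_{t+1}\le\max\{N_t,\,C+N_t/2\}\le\max\{N_t,\,2C\},
\end{equation*}
and $N_t$ is bounded. Now \eqref{eq:self} reads $\|\Delta_t-L_t\|_E=o(\sqrt{\varphi_t})$, which proves \eqref{eq:last}.

\step{Step 4: proof of \eqref{eq:avg}.}
Let $\varphi<1$. Divide \eqref{eq:identity} by the stepsize and sum by parts:
\begin{equation*}
R\sum_{i=k}^{t-1}\big(\Delta_i+(B^\star)^{-1}\eps_i^\star\big)=\Big[\frac{y_k}{\varphi_k}-\frac{y_t}{\varphi_{t-1}}+\sum_{i=k+1}^{t-1}\Big(\frac1{\varphi_i}-\frac1{\varphi_{i-1}}\Big)y_i\Big]-\sum_{i=k}^{t-1}u_i-\sum_{i=k}^{t-1}r_i.
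\end{equation*}
Steps 2 and 3 give $\|y_i\|_E=O(i^{-\varphi/2})$, and $1/\varphi_i-1/\varphi_{i-1}=O(i^{\varphi-1})$. So the bracket is $O(t^{\varphi/2})=o(\sqrt t)$ in $\|\cdot\|_E$. By Lemma~\ref{lem:trunc} and orthogonality,
\begin{equation*}
\Big\|\sum_{i=k}^{t-1}u_i\Big\|_E^2\le\sum_{i=k}^{t-1}\sup_E\sigma_i^2=o(t).
\end{equation*}
Finally, apply the Cauchy--Schwarz inequality to \eqref{eq:r}, and use \eqref{eq:mB} with $N_t$ bounded. Since $1/2<\eta<\varphi<1$,
\begin{equation*}
\E[\|r_i\|\mathbf 1_E]=O\big(\varphi_i+\sqrt{\varphi_i\eta_i}+i^{\eta/2-1}\big)=o(i^{-1/2}).
\end{equation*}
All three terms are thus $o(\sqrt t)$ in $L^1$ on $E$. The matrix $R$ is invertible, and the finitely many terms with $i<k$ vanish after division by $\sqrt t$. This proves \eqref{eq:avg}. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}

The averaged statement follows from \eqref{eq:avg} and the central limit theorem for i.i.d.\ vectors.

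For the last iterate, \eqref{eq:last} reduces the claim to the sum $L_t/\sqrt{\varphi_t}=\sum_{i<t}W_{t,i}$, where the vectors $W_{t,i}=-\varphi_i\Pi_{t,i+1}Q^\star\eps_i^\star/\sqrt{\varphi_t}$ are independent and centered. For $i<t$, we have $W_{t+1,i}=G_tW_{t,i}$ with the symmetric matrix
\begin{equation*}
G_t=\sqrt{\varphi_t/\varphi_{t+1}}\,(I-\varphi_tR)=I-\varphi_tA^\star+o(\varphi_t).
\end{equation*}
In particular, $\|G_t\|\le1-\kappa\varphi_t$ for large $t$. Let $\Sigma_t$ be the covariance of the sum. Independence and the Lyapunov equation give, respectively,
\begin{equation*}
\Sigma_{t+1}=G_t\Sigma_tG_t+\varphi_tR\Omega R+o(\varphi_t),\qquad\Sigma=G_t\Sigma G_t+\varphi_tR\Omega R+o(\varphi_t).
\end{equation*}
Also, $\E\|W_{t+1,t}\|^{q_g}=O(\varphi_t^{q_g/2})=o(\varphi_t)$. Hence
\begin{equation*}
p_t:=\|\Sigma_t-\Sigma\|+\sum_{i<t}\E\|W_{t,i}\|^{q_g}\qquad\text{satisfies}\qquad p_{t+1}\le(1-\kappa\varphi_t)p_t+o(\varphi_t).
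\end{equation*}
By Lemma~\ref{lem:chung}, $p_t\to0$. So the covariances converge to $\Sigma$ and Lyapunov's condition holds, which gives $L_t/\sqrt{\varphi_t}\xrightarrow{d}\mathcal N(0,\Sigma)$. \qed

\end{document}
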